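\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hmargin=1in,vmargin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Shapes of Learning Curves for Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sellke and Yin \cite{SY} proved that the forward KL learning curve of the Gaussian maximum likelihood estimator is completely monotone and does not depend on the true covariance.
We ask whether these properties survive when the estimator is told, correctly, that some entries of the precision matrix vanish.
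Independence of the true parameter holds exactly when the graph of permitted entries is chordal, and the curve is then completely monotone.
For general graphs, monotonicity can fail in an arbitrary way.
After rescaling, the risks at sample sizes $4,\dots,N$ can approximate any nonnegative sequence, already for graphs of maximum degree three.
The starting point $4$ is optimal.
The realized losses can also be made to follow any prescribed order, with arbitrarily large ratios and with probability close to one.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A learning curve records the expected error of an estimator as a function of the sample size.
Viering, Mey and Loog \cite{VML,LVM} found that fitting a Gaussian to non-Gaussian data can produce a curve that goes up, and asked whether Gaussian data rule this out.
Sellke and Yin \cite{SY} showed that they do.
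For an unknown $d\times d$ covariance matrix, the expected forward Kullback--Leibler (KL) divergence of the maximum likelihood estimator (MLE) is an explicit function of $n$ and $d$ alone.
It is completely monotone from $n=d+2$ on, and infinite before that.

With fewer samples than variables one needs structure.
The classical choice is a graph of conditional independences \cite{Dem,Lau}, which suggests the following question.

\begin{center}
\parbox{0.85\textwidth}{\emph{Suppose the Gaussian MLE is given a correct list of conditional independences. Does each additional sample still help?}}
\end{center}

There are good reasons to expect so.
The model is a well-specified regular exponential family with a strictly concave log-likelihood, and there is no tuning parameter.
Its \emph{reverse} KL curve is nonincreasing by \cite[Proposition 1.5]{SY}.
We show that for chordal graphs the forward curve does keep both properties found in \cite{SY}.
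For general graphs, however, it can have any shape on any initial range of sample sizes $n\ge4$.

\subsection*{Statement on AI Assistance}

The proofs and text of this paper were produced by an AI model. They have not been checked by a human referee.

\subsection{Main Results}

Let $G$ be a simple graph on $d$ vertices.
Let $\cL_G$ be the space of symmetric $d\times d$ matrices whose off-diagonal entries vanish outside the edges of $G$.
The graphical model consists of the laws $P_K=\mathcal N(0,K^{-1})$ with $K\in\cL_G$ positive definite.
Let $x^{(1)},x^{(2)},\dots$ be IID from $P_K$, and write $\ip AB=\tr(AB)$.
The MLE from the first $n$ samples is
\[
\widehat K_n=\arg\max_{M\in\cL_G,\ M\succ0}\ \bigl\{\log\det M-\ip MS\bigr\},
\qquad S=\frac1n\sum_{a=1}^n x^{(a)}(x^{(a)})^\top .
\]
Its realized loss and its learning curve are
\[
R_n=D_{\mathrm{KL}}(P_K\,\|\,P_{\widehat K_n}),\qquad \cE_n(G,K)=\E[R_n].
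\]
We put $R_n=\infty$ when the maximum is not attained.

\medskip
\noindent\textbf{Arbitrary learning curves.}
If $G$ has at least one edge, then $\cE_n(G,K)=\infty$ for $n\le3$ (Lemma~\ref{lem:ratio}).
Our main result says that from $n=4$ on, the shape of the curve is unrestricted.

\begin{theorem}\label{thm:shape}
Fix $N\ge4$, numbers $a_4,\dots,a_N\ge0$, and $\varepsilon>0$.
There is a graph $G$ of maximum degree three with the following properties.
The risk $\cE_n(G,K)$ is finite for every $n\ge4$ and every $K$ in the model.
For every sufficiently large $A$, some $K$ in the model satisfies
\[
\Bigl|\frac{\cE_n(G,K)}{A}-a_n\Bigr|\le\varepsilon,\qquad n=4,\dots,N.
\]
\end{theorem}

For example, the fifth sample can multiply the risk by a million, or the risk can at least double at each of a thousand consecutive steps.
Such behavior need not come from rare samples.

\begin{theorem}\label{thm:order}
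Fix $N\ge5$, an ordering $n_1,\dots,n_{N-3}$ of $\{4,\dots,N\}$, and $A,\varepsilon>0$.
There are a graph of maximum degree three and a $K$ in its model, with finite risk for all $n\ge4$, such that
\[
\mathbb P\bigl[R_{n_{k+1}}>A\,R_{n_k}\ \text{ for all }1\le k\le N-4\bigr]\ge1-\varepsilon .
\]
\end{theorem}

In outline, the mechanism is as follows.
We join two non-adjacent vertices by many strongly correlated paths.
Each path contributes a large term to the marginal precision between its endpoints, and under the true law these terms cancel.
In the limit of strong correlation, fitting a path with $\ell$ interior vertices inflates its term by the average factor
\[
\frac{n}{n-2-2/\ell}.
\]
By mixing lengths and signs, we can make the uncancelled remainder any function of $n\in\{4,\dots,N\}$.
The rest of the graph forces the MLE to absorb this remainder in directions where the sample has no variance but the population does.

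\medskip
\noindent\textbf{Chordal graphs.}
A graph is chordal if it has no induced cycle of length at least four.
Equivalently, its vertices can be ordered so that the earlier neighbors of each vertex $v$ form a clique.
Let $k_v$ be the size of this clique, and let $\omega=1+\max_vk_v$ be the clique number.
With $\psi$ the digamma function, set
\[
e_k(x)=\frac12\Bigl(\psi\Bigl(\frac{x-k}2\Bigr)-\log\frac x2+\frac{x(x-1)}{(x-k-1)(x-k-2)}-1\Bigr),\qquad x>k+2.
\]

\begin{theorem}\label{thm:chordal}
If $G$ is chordal, then $\cE_n(G,K)=\infty$ for $n\le\omega+1$, and
\[
\cE_n(G,K)=\sum_v e_{k_v}(n),\qquad n>\omega+1,
\]
for every $K$ in the model.
Each $e_k$ is completely monotone: $(-1)^je_k^{(j)}>0$ for all $j\ge0$.
If $G$ is not chordal, then $K\mapsto\cE_n(G,K)$ is non-constant for every sufficiently large $n$.
\end{theorem}

The complete graph recovers the known-mean results of \cite{SY}.
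The examples in Theorems~\ref{thm:shape} and~\ref{thm:order} have many more than $N$ vertices and ill-conditioned precision matrices.
We do not decide whether every non-chordal graph, such as the four-cycle, has a non-monotone curve.

\subsection{Other Related Work}

The survey \cite{VL} collects examples of non-monotone learning and raises the question of well-specified maximum likelihood.
Minimum-norm least squares can get worse with more samples \cite{Nak}, and its risk as a function of the number of features can follow a designed pattern of rises and falls \cite{CMBK}.
These effects involve a rule for choosing among many interpolating fits, whereas our estimator is the unique maximizer of the likelihood.
We know of no earlier example of an increasing step in the KL risk of the MLE for a Gaussian graphical model.

Small-sample work on these models has largely concerned existence of the MLE \cite{Buh,Uhl,BDG}.
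That problem is tied to stress matrices in rigidity theory and matrix completion \cite{Con,LV,BDG}.
The quadratic form we attach to a path is a positive semidefinite stress on a cycle, of the kind studied in \cite{Con}.
The persistence of bias over many small variance estimates goes back to Neyman and Scott \cite{NS}.
Simulating one Gaussian vertex by several tightly coupled ones appears in \cite{KKMR}.

The formula in Theorem~\ref{thm:chordal} follows quickly from the standard factorization of chordal models \cite{Lau}, and we prove its complete monotonicity by the Laplace transform method of \cite{SY}.
The converse combines a graph operation of Kelmans \cite{Kel} with a cumulant expansion of the type used for Bartlett corrections \cite{McC}.

\section{Gaussian likelihoods and their limits}

We identify symmetric matrices with quadratic forms, and write $\Sigma=K^{-1}$.
The definitions above make sense for any linear space $\cL$ of symmetric matrices containing a positive definite matrix.
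The loss is unchanged by invertible linear changes of coordinates.

We use two standard facts.
First, the MLE exists if and only if $\ip MS>0$ for every nonzero positive semidefinite $M\in\cL$ (see \cite{Uhl,BDG}; the matrices violating this are the recession directions of the log-likelihood).
It is then unique and satisfies
\begin{equation}\label{eq:score}
\ip M{\widehat K_n^{-1}}=\ip MS,\qquad M\in\cL.
\end{equation}
Second, for $n\ge k$ standard Gaussian samples in $\R^k$, each diagonal entry of $S^{-1}$ has the law of $n/\chi^2_{n-k+1}$ (see \cite[Section 3.2]{SY}).
Recall that $\E(\chi^2_j)^{-s}<\infty$ exactly when $s<j/2$.

\begin{lemma}\label{lem:ratio}
Let $\Gamma=\sup\ip M\Sigma/\ip MS$, the supremum being over nonzero positive semidefinite $M\in\cL$. Then
\begin{equation}\label{eq:ratio}
\frac\Gamma2-1\le 2R_n\le d\,\Gamma+\ip KS .
\end{equation}
For $n\ge d+4$, the moment $\E R_n^2$ is bounded by a constant depending only on $d$.
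If $G$ has a clique of size $k$, then $\cE_n(G,K)=\infty$ for $n\le k+1$.
\end{lemma}

\begin{proof}
If the MLE does not exist, then $\Gamma=R_n=\infty$. Otherwise
\[
2R_n=\ip{\widehat K_n}\Sigma-d-\log\det(\widehat K_n\Sigma).
\]
By \eqref{eq:score} we have $\ip{\widehat K_n}S=d$, so $\ip{\widehat K_n}\Sigma\le d\,\Gamma$.
Comparing the likelihoods of $\widehat K_n$ and $K$ gives $-\log\det(\widehat K_n\Sigma)\le\ip KS-d$.
This proves the upper bound.
Let $\lambda$ be the largest eigenvalue of $\widehat K_n\Sigma$.
Then $\Sigma\preceq\lambda\widehat K_n^{-1}$, so $\Gamma\le\lambda$ by \eqref{eq:score}.
The lower bound follows from $2R_n\ge\lambda-1-\log\lambda\ge\lambda/2-1$.

For $n\ge d$ we have $\Gamma\le\tr(\Sigma S^{-1})$, a sum of $d$ variables distributed as $n/\chi^2_{n-d+1}$.
This gives the moment bound.
Finally, restrict $M$ to a clique of size $k$.
If $n<k$ this shows $\Gamma=\infty$.
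Otherwise it bounds $\Gamma$ below by a variable distributed as $n/\chi^2_{n-k+1}$, whose mean is infinite for $n\le k+1$.
\end{proof}

\begin{lemma}\label{lem:stable}
Suppose concave functions $f_j:\R^p\to[-\infty,\infty)$ converge uniformly near $\theta_0$ to a continuous function with a strict local maximum at $\theta_0$.
Then $f_j$ has a maximizer for large $j$, and its maximizers tend to $\theta_0$.

In particular, suppose $\cL_j\to\cL$ as linear spaces of equal dimension, $S_j\to S$, and the MLE for $(\cL,S)$ exists.
Then the MLEs for $(\cL_j,S_j)$ eventually exist and converge to it.
\end{lemma}

\begin{proof}
Fix a small sphere around $\theta_0$.
For large $j$, the values of $f_j$ on the sphere are less than $f_j(\theta_0)$.
By concavity the same holds outside the sphere, so the maximum is attained inside.
For the second claim, pull the likelihoods back along linear isomorphisms $\cL\to\cL_j$ that tend to the identity.
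\end{proof}

Our examples have $n<d$, so they need a different moment bound.
A \emph{thread} is an induced path on nine vertices, each of which has degree two in $G$.

\begin{lemma}\label{lem:thread}
Suppose a connected graph $G$ has disjoint threads such that deleting any one vertex from each thread leaves a forest.
Let $\kappa$ be the maximum of $K_{vv}$ over their vertices.
For $n\ge4$ there is a constant $C$, depending only on $G$ and $n$, such that
\[
\|R_n\|_{L^{56/55}}\le C\,(1+\kappa\tr\Sigma).
\]
\end{lemma}

\begin{proof}
For a thread vertex $v$, let $\chi_v/K_{vv}$ be the residual sum of squares from regressing $x_v$ on its two neighbors.
Take five pairwise non-adjacent vertices of a thread and condition on all other coordinates of the sample.
The Markov property shows that the five variables $\chi_v$ are independent with law $\chi^2_{n-2}$.
Select the vertex with the largest $\chi_v$.
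Let $V_0$ be the set of vertices selected from all threads, and let $V_1$ be its complement.
Each selected value is below $u$ with probability $O(u^5)$, since $n\ge4$.
Hence $H=\sum_{v\in V_0}n/\chi_v$ is bounded in $L^4$, uniformly in $K$.

Let $M\in\cL_G$ be positive semidefinite.
Let $M_0,M_1$ be its principal submatrices on $V_0,V_1$, padded with zeros.
If $M_{vv}>0$, then $M\succeq M_{vv}bb^\top$, where $b$ is the $v$-th column of $M$ divided by $M_{vv}$.
This vector has $b_v=1$ and is supported on $v$ and its neighbors.
For a thread vertex, it follows that $\ip MS\ge M_{vv}\chi_v/(nK_{vv})$. Thus
\[
\tr M_0\le\kappa H\ip MS .
\]

The matrix $M_1$ is supported on a forest.
Eliminating one leaf at a time writes it as a sum of positive semidefinite matrices, each supported within the endpoints of one edge of $G$.
Therefore
\[
\ip{M_1}\Sigma\le\Lambda\ip{M_1}S,\qquad \Lambda=\sum_{e\in E(G)}\tr(\Sigma_eS_e^{-1}),
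\]
where $\Sigma_e,S_e$ are the $2\times2$ principal submatrices on $e$.
The variable $\Lambda$ is a sum of terms distributed as $n/\chi^2_{n-1}$, so it is bounded in $L^{7/5}$.

A positive semidefinite form satisfies $M(a\pm b)\le2M(a)+2M(b)$. Hence
\[
\ip M\Sigma\le2\ip{M_1}\Sigma+2\tr M_0\tr\Sigma,\qquad
\ip{M_1}S\le2\ip MS+2\tr M_0\tr S .
\]
Combining these bounds gives
\[
\Gamma\le4\Lambda(1+\kappa H\tr S)+2\kappa H\tr\Sigma .
\]
Since $\|\tr S\|_{L^{56}}\le C\tr\Sigma$ and $\frac57+\frac14+\frac1{56}=\frac{55}{56}$, H\"older's inequality and \eqref{eq:ratio} finish the proof.
\end{proof}

\section{Chordal graphs}

\subsection{Closed form and complete monotonicity}

\begin{proof}[Proof of Theorem~\ref{thm:chordal} for chordal $G$]
The case $n\le\omega+1$ is covered by Lemma~\ref{lem:ratio}.
For larger $n$, use the factorization of the model into regressions of each vertex on its earlier neighbors \cite{Lau}.
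The coefficients and noise variances of these regressions vary freely.
The MLE therefore fits them separately, and the KL divergence is the sum of the conditional divergences.

Consider one regression with $k$ covariates, and standardize the covariates and the noise.
Its loss is
\[
\frac12\Bigl(\log\widehat\sigma^2+\frac{1+|\widehat\beta-\beta|^2}{\widehat\sigma^2}-1\Bigr).
\]
Here $n\widehat\sigma^2\sim\chi^2_{n-k}$ is independent of $\widehat\beta$, and $\E|\widehat\beta-\beta|^2=k/(n-k-1)$.
Using $\E\log\chi^2_j=\psi(j/2)+\log2$ and $\E[1/\chi^2_j]=1/(j-2)$, we find that the mean loss is $e_k(n)$.

The rational term in $e_k$ equals $\frac{(k+1)x}{x-k-2}-\frac{kx}{x-k-1}$.
Together with $\psi'(u)=\int_0^\infty te^{-ut}(1-e^{-t})^{-1}dt$, this gives
\[
-2e_k'(x)=\int_0^\infty e^{-xt}\Bigl(1+(k+1)(k+2)te^{(k+2)t}-k(k+1)te^{(k+1)t}-\frac{2te^{kt}}{1-e^{-2t}}\Bigr)dt .
\]
Put $u=(k+1)t$.
Since $2t/(1-e^{-2t})\le e^t$, the bracket is at least $1+2ue^u-e^u$, which is positive.
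Thus $-e_k'$ is completely monotone.
As $e_k(x)\to0$ when $x\to\infty$, so is $e_k$.
\end{proof}

\subsection{Non-chordal graphs: dependence on the parameter}

\begin{proposition}\label{prop:expansion}
If $G$ has $d$ vertices, $m$ edges and $\tau$ triangles, then as $n\to\infty$,
\[
\cE_n(G,I)=\frac{d+m}{2n}+\frac{22d+51m+30\tau}{12n^2}+o(n^{-2}).
\]
\end{proposition}

\begin{proof}
Use the sufficient statistics $(x_v^2-1)/\sqrt2$ for vertices and $x_ux_v$ for edges.
Under $P_I$ they are centered and orthonormal.
Let $z$ be their sample mean, $\varphi$ their cumulant generating function, and $\kappa_3,\kappa_4$ their third and fourth cumulant tensors.
Then $R_n=\varphi(\widehat\theta)$, where $\nabla\varphi(\widehat\theta)=z$.
Inverting this equation near zero gives
\[
R_n=\tfrac12|z|^2-\tfrac13\kappa_3(z,z,z)+\tfrac38|\kappa_3(z,z,\cdot)|^2-\tfrac18\kappa_4(z,z,z,z)+O(|z|^5).
\]
The probability that $z$ leaves a fixed neighborhood of zero is exponentially small.
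By the $L^2$ bound in Lemma~\ref{lem:ratio}, we may take expectations term by term.
The leading term is $(d+m)/(2n)$, and the coefficient of $n^{-2}$ is
\begin{equation}\label{eq:second}
\frac5{12}\sum_{a,b,c}\kappa_{abc}^2+\frac38\sum_c\Bigl(\sum_a\kappa_{aac}\Bigr)^2-\frac38\sum_{a,b}\kappa_{aabb}.
\end{equation}

Up to order, the nonzero third cumulants have indices $(v,v,v)$, $(uv,uv,v)$ and $(uv,vw,wu)$.
Their values are $2\sqrt2$, $\sqrt2$ and $1$.
The cumulant $\kappa_{aabb}$ equals $12$ if $a=b$ is a vertex, and $6$ if $a=b$ is an edge.
It equals $4$ for an incident vertex and edge, $2$ for distinct edges sharing a vertex, and $0$ otherwise.
With $s=\sum_v\deg(v)^2$, the three sums in \eqref{eq:second} are therefore
\[
8d+12m+6\tau,\qquad 8d+16m+2s,\qquad 12d+18m+2s .
\]
Substitution gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chordal} for non-chordal $G$]
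For an edge $uv$, let $N_u,N_v$ be the neighborhoods of $u,v$ outside $\{u,v\}$.
The Kelmans operation produces a graph $G'$ by replacing these sets with $N_u\cup N_v$ and $N_u\cap N_v$, respectively.

Replace the coordinate $x_v$ by $\zeta=(x_v-x_u)/\delta$.
The space $\cL_G$ has a basis consisting of the permitted monomials not involving $x_v$, together with
\[
\zeta^2,\quad \zeta x_u,\quad \zeta x_w\ \ (w\in N_u\cap N_v),\quad (x_u+\delta\zeta)x_w\ \ (w\in N_v\setminus N_u).
\]
So in these coordinates $\cL_G\to\cL_{G'}$ as $\delta\to0$.
Every positive definite $K'\in\cL_{G'}$ is then a limit of parameters for $G$.
Couple the samples by taking linear images of the same standard Gaussians.
For $n\ge d+4$, Lemmas~\ref{lem:stable} and~\ref{lem:ratio} show that the risks converge to $\cE_n(G',K')$.
Hence if $\cE_n(G,\cdot)$ is constant, then $\cE_n(G',\cdot)$ equals the same constant.

The operation preserves $d$ and $m$.
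It increases $\tau$ by the number of edges between $N_u\setminus N_v$ and $N_v\setminus N_u$.
Apply it to an edge of an induced cycle of length $j\ge4$.
If $j>4$, then $G'$ has an induced cycle of length $j-1$.
If $j=4$, then $\tau$ strictly increases.
After finitely many steps we thus reach a graph $G''$ with the same $d,m$ and more triangles.
By Proposition~\ref{prop:expansion}, $\cE_n(G'',I)\ne\cE_n(G,I)$ for all large $n$.
For such $n\ge d+4$, the function $\cE_n(G,\cdot)$ cannot be constant.
\end{proof}

\section{Networks of strongly correlated paths}

\subsection{The graph and the true distribution}

A \emph{network} has $r$ pairwise non-adjacent \emph{core} vertices, with coordinates $x=(x_1,\dots,x_r)$, joined by internally disjoint paths.
Each path $g$ has $\ell_g\ge9$ interior vertices and a real weight $\gamma_g\ne0$.
We write $g\in ij$ if its endpoints are $i<j$.
We require that every pair $i<j$ be joined by some path, and that
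\begin{equation}\label{eq:balance}
\sum_{g\in ij}\gamma_g=0 .
\end{equation}
In particular each pair carries weights of both signs.
Let $G$ be the resulting graph.

Fix $g\in ij$, and let $y_1,\dots,y_\ell$ be its interior coordinates. Put
\[
y_0=x_i,\qquad y_{\ell+1}=\sgn(\gamma_g)x_j,\qquad \sigma=\frac{y_{\ell+1}-y_0}{\ell+1},\qquad \eta_s=y_s-y_0-s\sigma,
\]
so that $\eta_0=\eta_{\ell+1}=0$. Define
\begin{align*}
Q_g&=|\gamma_g|\Bigl((\ell+1)\sum_{s=0}^{\ell}(y_{s+1}-y_s)^2-(y_{\ell+1}-y_0)^2\Bigr)\\
&=|\gamma_g|(\ell+1)\sum_{s=0}^{\ell}(\eta_{s+1}-\eta_s)^2 .
\end{align*}
By the first line, the matrix of $Q_g$ has entry $\gamma_g$ at $(i,j)$ and is otherwise supported on the path.
By the second, $Q_g$ is a positive definite form in $\eta_g=(\eta_1,\dots,\eta_\ell)$.
Write $Q_g=|C_g\eta_g|^2$ with $C_g$ invertible.

For $T\ge1$, let $K_T$ be the matrix of the form
\[
|x|^2+T\sum_gQ_g .
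\]
It is positive definite, and it lies in $\cL_G$ by \eqref{eq:balance}.
Under $P_{K_T}$, the vectors $x$ and $\xi_g=\sqrt T\,C_g\eta_g$ are independent standard Gaussians.
We couple all values of $T$ by using the same sample of $(x,\xi)$.

\subsection{The limiting loss}

Fix $4\le n<r$.
Let $X$ be the $n\times r$ data matrix of the core, with columns $X_1,\dots,X_r$.
Let $U$ be an $r\times(r-n)$ matrix whose columns form an orthonormal basis of $\ker X$.
For $g\in ij$, let $n\rho_g$ be the total residual sum of squares from regressing the coordinates of $\xi_g$ on $x_i,x_j$. Then
\begin{equation}\label{eq:rho}
n\rho_g\sim\chi^2_{\ell_g(n-2)},
\end{equation}
and these variables are independent of one another and of $X$.
For symmetric $r\times r$ matrices $\Delta$ with zero diagonal, define
\begin{align*}
\Psi(\Delta)&=\log\det(U^\top\Delta U)+\sum_{i<j}\sum_{g\in ij}\ell_g\log\Bigl(1+\frac{2\gamma_g\Delta_{ij}}{\rho_g}\Bigr),\\
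Z(\Delta)&=U(U^\top\Delta U)^{-1}U^\top .
\end{align*}
The domain is the open convex set on which $U^\top\Delta U\succ0$ and all the scalar arguments are positive.
The function $\Psi$ is strictly concave there, and we set $\Psi=-\infty$ elsewhere.

\begin{proposition}\label{prop:limit}
Almost surely $\Psi$ has a unique maximizer $\widehat\Delta$.
As $T\to\infty$,
\[
\frac{2R_n}T\longrightarrow\tr Z(\widehat\Delta)\qquad\text{almost surely and in }L^1 .
\]
\end{proposition}

\begin{proof}
We first describe the model in the coordinates $(x,\xi)$.
Let $G^+$ be $G$ with all edges between core vertices added.
Modulo forms in $x$, a path $g\in ij$ contributes $2\ell+1$ dimensions to $\cL_{G^+}$.
These include the forms
\[
(y_{s+1}-y_s)^2\equiv2\sigma(\eta_{s+1}-\eta_s)+(\eta_{s+1}-\eta_s)^2,\qquad
y_s^2\equiv2(y_0+s\sigma)\eta_s+\eta_s^2 .
\]
Taking linear combinations, we obtain each of the $2\ell$ products $x_i\eta_s$ and $x_j\eta_s$, up to a form in $\eta_g$.
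Together with $Q_g$, these combinations are a basis of the contribution.
So the elements of $\cL_{G^+}$ are, uniquely,
\begin{equation}\label{eq:form}
x^\top\Omega x+\sum_g\Bigl(2\xi_g^\top B_gx+t_g|\xi_g|^2+T^{-1/2}\xi_g^\top A_g(B_g)\xi_g\Bigr).
\end{equation}
Here $\Omega$ is symmetric, $t_g\in\R$, and $B_g$ is an $\ell_g\times r$ matrix supported on the two columns indexed by the endpoints of $g$.
The maps $A_g$ are linear and independent of $T$.
The form belongs to $\cL_G$ when its off-diagonal core entries in the original coordinates vanish, that is, when
\begin{equation}\label{eq:constraint}
\Omega_{ij}+\sqrt T\sum_{g\in ij}b_g(B_g)+T\sum_{g\in ij}\gamma_gt_g=0,\qquad i<j.
\end{equation}
The functionals $b_g$ are also linear and independent of $T$.

Next we fix the sample and rescale along $\ker X$.
Put $P=UU^\top$ and $J=\sqrt T\,P+(I-P)$.
Write $\Omega=J\Omega'J$, and write the matrix of \eqref{eq:form} as $M=(J\oplus I)M'(J\oplus I)$.
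Since $XJ=X$,
\[
\log\det M-\ip MS=(r-n)\log T+\log\det M'-\ip{M'}S,
\]
where $S$ is now the sample covariance of $(x,\xi)$.
Let $B$ be the matrix obtained by stacking the $B_g$.
As $T\to\infty$, the linear map $(\Omega',B,t)\mapsto M'$ and the constraints \eqref{eq:constraint}, divided by $T$, converge to
\begin{equation}\label{eq:limitmodel}
M'=\begin{pmatrix}\Omega'&(I-P)B^\top\\ B(I-P)&\bigoplus_gt_gI_{\ell_g}\end{pmatrix},
\qquad (P\Omega'P)_{ij}+\sum_{g\in ij}\gamma_gt_g=0 .
\end{equation}
The limiting map is injective, because any two columns of $X$ are linearly independent.
The limiting constraints are linearly independent, because each involves its own variables $t_g$.
Hence the space of allowed $M'$ converges to the space $\cL_\infty$ defined by \eqref{eq:limitmodel}.

The space $\cL_\infty$ contains a positive definite matrix: take $\Omega'=I$ and $B=0$, and use weights of both signs to solve the constraints with all $t_g>0$.
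Suppose $M'\in\cL_\infty$ is positive semidefinite and $\ip{M'}S=0$.
Then $M'$ annihilates every sample vector.
Its rows indexed by $g$ give $t_g=0$, since $\rho_g>0$.
Positivity then forces the off-diagonal block to vanish.
Now $\Omega'X^\top=0$, so $\Omega'=P\Omega'P$, and this matrix is diagonal by the constraints.
No column of $X$ is zero, so $\Omega'=0$.
Thus the MLE for $(\cL_\infty,S)$ exists, and the rescaled MLEs converge to it by Lemma~\ref{lem:stable}.
If $Z$ is the value of $P\Omega'P$ at this limit, then the MLE $\widehat M$ in the coordinates $(x,\xi)$ satisfies
\[
2R_n=\tr\widehat M-d-\log\det\widehat M=T\tr Z+o(T).
\]

It remains to identify $Z$.
In \eqref{eq:limitmodel}, the subspace $\ker X$ interacts with the other coordinates only through $P\Omega'(I-P)$.
This block appears neither in the constraints nor in $\ip{M'}S$.
It therefore vanishes at the maximum, by Fischer's determinant inequality.
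The block $(I-P)\Omega'(I-P)$ and the matrices $B_g$ are unconstrained.
Completing the square in each $\xi_g$ and maximizing over them leaves, up to a constant,
\[
\log\det(U^\top ZU)+\sum_g(\ell_g\log t_g-\rho_gt_g),
\qquad\text{subject to }\ Z_{ij}+\sum_{g\in ij}\gamma_gt_g=0 .
\]
With Lagrange multipliers $2\Delta_{ij}$, the optimality conditions are
\[
Z=Z(\Delta),\qquad t_g=\frac{\ell_g}{\rho_g+2\gamma_g\Delta_{ij}}\quad(g\in ij).
\]
In particular $\Delta$ lies in the domain of $\Psi$.
The constraints now read $\nabla\Psi(\Delta)=0$, so $\Delta$ is the unique maximizer.
This proves almost sure convergence.

Finally, apply Lemma~\ref{lem:thread} with one thread in each path.
Here $\tr\Sigma=O(1)$ and $\kappa=O(T)$.
So $R_n/T$ is bounded in $L^{56/55}$, and the convergence also holds in $L^1$.
\end{proof}

\subsection{Reduction to maximum degree three}

Form $G^\flat$ from $G$ as follows.
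Replace each core vertex $i$ by a path $i_1,\dots,i_{\deg(i)}$, and attach the edges formerly at $i$ to distinct vertices of this path.
The new graph has maximum degree three.
It still satisfies the hypothesis of Lemma~\ref{lem:thread}, so its risk is finite for all $n\ge4$ and all parameters.

\begin{lemma}\label{lem:split}
Fix $T$.
For small $\delta>0$ there are positive definite $K_{T,\delta}\in\cL_{G^\flat}$ with the following property.
For each $n\ge4$, as $\delta\to0$, their losses converge in law and in expectation to $R_n+W_n$.
Here $R_n$ is the loss for $(G,K_T)$, and $W_n\ge0$ has a finite mean that does not depend on $T$.
\end{lemma}

\begin{proof}
In the form $K_T$, replace $x_i^2$ by $x_{i_1}^2$.
Replace each edge monomial $x_iy$ by the corresponding monomial $x_{i_a}y$ of $G^\flat$.
Then add $\sum_{i,a}\zeta_{i,a}^2$, where $\zeta_{i,a}=(x_{i_{a+1}}-x_{i_a})/\delta$.
This defines $K_{T,\delta}\in\cL_{G^\flat}$.
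Use $x_i=x_{i_1}$, the interior path variables, and the $\zeta_{i,a}$ as coordinates.
Then $K_{T,\delta}\to K_T\oplus I$, so $K_{T,\delta}$ is positive definite for small $\delta$.

Each new edge and vertex contribute the basis elements $\zeta_{i,a}^2$ and $x_{i_a}\zeta_{i,a}$ to $\cL_{G^\flat}$.
Since $x_{i_a}\to x_i$, this space converges to the model of the graph obtained from $G$ by attaching each $\zeta_{i,a}$ as a leaf at $i$.
In that model the likelihood factors into the likelihood for $G$ and one simple regression per leaf.
Its loss is $R_n+W_n$, where each leaf contributes $e_1(n)<\infty$ to $\E W_n$.
Lemma~\ref{lem:stable}, applied to coupled samples, gives convergence in law.
In the original coordinates of $G^\flat$, both $\kappa$ and $\tr\Sigma$ stay bounded as $\delta\to0$.
Lemma~\ref{lem:thread} therefore gives convergence of expectations.
\end{proof}

\section{Prescribing the learning curve}

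Fix $N$ and take $r=N+10$.
Join each core pair other than $\{1,2\}$ by two paths with nine interior vertices and weights $+1$ and $-1$.
Call these the \emph{fixed} paths.
Let $\Psi_0$ consist of the log-determinant term of $\Psi$ and the terms of the fixed paths.
Whichever paths we later put between $1$ and $2$, we will have
\[
\Psi(\Delta)=\Psi_0(\Delta)+h(\Delta_{12}),
\]
where $h$ is smooth and concave on an open interval containing zero.
We first study linear $h$, and then choose paths that make $h$ nearly linear with a prescribed slope at each $n$.

\subsection{Response to a linear term}

\begin{lemma}\label{lem:response}
Fix $4\le n\le N$.
Almost surely, the domain of $\Psi_0$ is nonempty and bounded, $\Psi_0$ is strictly concave, and $\Psi_0\to-\infty$ at the boundary.
Moreover there is an integrable variable $Y$, depending only on $X$ and the residuals of the fixed paths, with the following property.
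For every $h$ as above, any maximizer $\widehat\Delta$ of $\Psi_0(\Delta)+h(\Delta_{12})$ satisfies
\begin{equation}\label{eq:dominate}
\tr Z(\widehat\Delta)\le Y\,(1+|h'(0)|).
\end{equation}
\end{lemma}

\begin{proof}
Let $V$ be the $n\times r$ matrix with columns $V_i=X_i/|X_i|^2$ for $i\ge3$, and with $V_1,V_2$ the basis dual to $X_1,X_2$ in their span. Set
\[
\Delta^\circ=I-\tfrac12(X^\top V+V^\top X).
\]
This matrix has zero diagonal, $\Delta^\circ_{12}=0$, and $U^\top\Delta^\circ U=I$.
Its small positive multiples lie in the domain of $\Psi_0$.
Each $|V_i|^{-2}$ is chi-squared with at least three degrees of freedom, so $|V_i|\in L^s$ for $s<3$.
By H\"older's inequality, $\alpha=\max_{i,j}|\Delta^\circ_{ij}|$ lies in $L^2$.

Let $X'$ consist of the last $r-2$ columns of $X$. The two vectors
\[
w^\pm=\bigl(1,\ \pm1,\ -X'^\top(X'X'^\top)^{-1}(X_1\pm X_2)\bigr)
\]
lie in $\ker X$.
The diagonal entries of $(X'X'^\top)^{-1}$ have the law of $1/\chi^2_{r-1-n}$, and $r-1-n\ge9$.
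Hence $\beta=\max_\pm|w^\pm|^2$ lies in $L^2$.

Let $\rho_{\min},\rho_{\max}$ be the extreme values of $\rho_g$ over the fixed paths.
On the domain of $\Psi_0$ we have $|\Delta_{ij}|<\rho_{\max}/2$ for $ij\ne12$.
The two inequalities $(w^\pm)^\top\Delta w^\pm>0$ then give
\begin{equation}\label{eq:range}
|\Delta_{12}|\le r\beta\rho_{\max}.
\end{equation}
So the domain is bounded, and consequently $\Psi_0\to-\infty$ at its boundary.
The fixed paths give strict concavity in every direction except that of $\Delta_{12}$ alone.
In that direction the log-determinant is strictly concave, since $(w^+)^\top\Delta w^+$ varies.

Now let $Z=Z(\widehat\Delta)$, and put $t_g=9/(\rho_g+2\gamma_g\widehat\Delta_{ij})$ for each fixed path $g\in ij$.
The derivative of the objective in the direction $\widehat\Delta$ vanishes, which says
\[
(r-n)+\sum_{g\text{ fixed}}(9-\rho_gt_g)+h'(\widehat\Delta_{12})\widehat\Delta_{12}=0 .
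\]
Concavity gives $h'(z)z\le h'(0)z$. By \eqref{eq:range},
\[
\rho_{\min}\sum_{g\text{ fixed}}t_g\le9r^2+r\beta\rho_{\max}|h'(0)| .
\]
Stationarity also gives $Z_{ij}=-\sum_{g\in ij}\gamma_gt_g$ for $ij\ne12$. Therefore
\[
\tr Z=\ip Z{\Delta^\circ}\le2\alpha\sum_{g\text{ fixed}}t_g .
\]
This proves \eqref{eq:dominate} with $Y=2\alpha(9r^2+r\beta\rho_{\max})/\rho_{\min}$.
To see that $Y$ is integrable, note that $\alpha,\beta\in L^2$ depend only on $X$.
The residuals are independent of $X$, and $\rho_{\max},\rho_{\min}^{-1}\in L^2$ by \eqref{eq:rho}.
\end{proof}

For $F\in\R$, let $\Delta_F$ be the unique maximizer of $\Psi_0(\Delta)+2F\Delta_{12}$, and set
\[
L_n(F)=\tr Z(\Delta_F),\qquad \Phi_n(F)=\E L_n(F).
\]
By Lemma~\ref{lem:stable}, $L_n$ is almost surely continuous.
By \eqref{eq:dominate} and dominated convergence, $\Phi_n$ is finite and continuous.
Stationarity in $\Delta_{12}$ gives $Z(\Delta_F)_{12}=-F$.
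Since $Z(\Delta_F)$ is positive semidefinite,
\begin{equation}\label{eq:lower}
L_n(F)\ge2|F|\qquad\text{almost surely.}
\end{equation}

\subsection{Choosing the remaining paths}

\begin{proposition}\label{prop:program}
Let $F_4,\dots,F_N>0$.
There is a sequence of networks, indexed by $q\ge1$, such that for each $4\le n\le N$ the limit in Proposition~\ref{prop:limit} satisfies
\[
\tr Z(\widehat\Delta)\longrightarrow L_n(F_n)\qquad\text{in law and in expectation as }q\to\infty .
\]
\end{proposition}

\begin{proof}
We claim there are real numbers $f_9,\dots,f_{N+6}$ with
\begin{equation}\label{eq:interpolate}
\sum_\ell f_\ell=0,\qquad \sum_\ell f_\ell\,\frac n{n-2-2/\ell}=F_n\quad(4\le n\le N).
\end{equation}
The polynomial $b(z)=\prod_\ell(z-2-2/\ell)$ has degree $N-2$ and distinct roots in $(2,3)$.
Choose a polynomial $a$ of degree at most $N-4$ with $a(n)=F_nb(n)/n$ at the $N-3$ required points.
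Let $f_\ell$ be the residue of $a/b$ at $2+2/\ell$.
Partial fractions give the second identity.
The first holds because $\deg a\le\deg b-2$.

For each $\ell$ with $f_\ell\ne0$, join vertices $1$ and $2$ by $q$ paths with $\ell$ interior vertices and weight $f_\ell/q$.
Some $f_\ell$ is nonzero, and \eqref{eq:balance} holds, so together with the fixed paths these form a network.
Fix $n$, and couple the networks by using one IID sequence of residuals for each length. We have
\[
h_q(z)=\sum_{g\in12}\ell_g\log\Bigl(1+\frac{2f_{\ell_g}z}{q\rho_g}\Bigr),\qquad
h_q'(0)=\frac2q\sum_{g\in12}f_{\ell_g}\frac{\ell_g}{\rho_g}.
\]
By \eqref{eq:rho}, $\E[\ell_g/\rho_g]=n/(n-2-2/\ell_g)$.
The law of large numbers and \eqref{eq:interpolate} give $h_q'(0)\to2F_n$ almost surely and in $L^1$.
Also, almost surely, $\max_g1/(q\rho_g)\to0$ while $\sum_g1/(q\rho_g)$ stays bounded.
Expanding the logarithms shows that $h_q(z)\to2F_nz$ locally uniformly.

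Lemma~\ref{lem:stable} now gives $\widehat\Delta\to\Delta_{F_n}$, and so $\tr Z(\widehat\Delta)\to L_n(F_n)$ almost surely.
The variables $h_q'(0)$ are independent of $Y$.
Hence the right side of \eqref{eq:dominate} converges in $L^1$, and the expectations converge as well.
\end{proof}

\subsection{Proofs of the main theorems}

Given positive $F_4,\dots,F_N$, let $R_n^{q,T,\delta}$ be the loss for $(G^\flat,K_{T,\delta})$ built from the $q$-th network.
The graph $G^\flat$ does not depend on $T$ or $\delta$.
Lemma~\ref{lem:split} and Propositions~\ref{prop:limit} and~\ref{prop:program} show that for every $4\le n\le N$,
\begin{equation}\label{eq:iterated}
\lim_{q\to\infty}\ \lim_{T\to\infty}\ \lim_{\delta\to0}\ \frac{2R_n^{q,T,\delta}}T=L_n(F_n),
\end{equation}
where each limit holds in law and in expectation.
Finiteness of the risk for all $n\ge4$ was noted before Lemma~\ref{lem:split}.

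\begin{proof}[Proof of Theorem~\ref{thm:shape}]
After perturbing the $a_n$ and decreasing $\varepsilon$, we may assume that they are all positive.
Choose $c$ with $ca_n>\Phi_n(0)$ for all $n$.
The function $\Phi_n$ is continuous and tends to infinity by \eqref{eq:lower}.
So there is $F_n>0$ with $\Phi_n(F_n)=ca_n$.

Apply \eqref{eq:iterated} with these values.
Fix $q$ so that, for all $4\le n\le N$, the expectation after the two inner limits is within $c\varepsilon/2$ of $ca_n$.
This fixes the graph.
For every sufficiently large $T$, we can then choose $\delta$ so that
\[
\Bigl|\frac2T\,\cE_n(G^\flat,K_{T,\delta})-ca_n\Bigr|\le c\varepsilon,\qquad 4\le n\le N .
\]
Taking $T=2A/c$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Set $F_{n_1}=1$.
Having chosen $F_{n_k}$, choose $F_{n_{k+1}}>0$ so large that
\[
\mathbb P\bigl[A\,L_{n_k}(F_{n_k})<F_{n_{k+1}}\bigr]>1-\frac\varepsilon{2N}.
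\]
By \eqref{eq:lower}, $L_{n_{k+1}}(F_{n_{k+1}})>F_{n_{k+1}}$ almost surely.
Both inequalities are strict.
Thus \eqref{eq:iterated} and the portmanteau theorem give $q,T,\delta$ for which each of the events
\[
\frac{2A}T\,R_{n_k}^{q,T,\delta}<F_{n_{k+1}},\qquad
\frac2T\,R_{n_{k+1}}^{q,T,\delta}>F_{n_{k+1}}\qquad(1\le k\le N-4)
\]
has probability at least $1-\varepsilon/(2N)$.
A union bound completes the proof.
\end{proof}

\end{document}
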